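# Two Texts, Two Layers: A Short Proof of Michael's Non-Collapse Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that fill in what a text leaves unsaid can be applied in one layer, with one rule per attribute, or in several. A theorem of Michael [2009] states that several layers do strictly better, in combined soundness and completeness, whenever a noiseless author is $k$-critical inducing for some $k \geq 2$.

We give a short and complete proof. It evaluates the best single rule at one point, modifies the rule on the completions of one text, and keeps the unmodified rule as a second layer. No lemma is needed, and two rules suffice for every $k$.

The original hypothesis is worded informally. We read it as the original argument requires: the texts that reveal a single critical attribute have positive probability. We show that the statement is false if only their common context is required to have positive probability.

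## 1 Introduction

A reader often reaches a conclusion in stages, with each stage working on what the previous ones have left. Valiant [2006] gave pragmatic reasons for machines to chain their rules in this way, and Michael and Valiant [2008] studied such chaining experimentally. Building on a model of learning from partial observations [Michael, 2007], Michael [2009] argued that chaining helps even when data, computation, and the size of rules are unlimited. His Theorem 5.2 says that if each of two or more attributes determines a target attribute in some context, then reasoning does not collapse to a single layer. That theorem is our subject; we do not treat the learning results of the same paper.

The published argument is a sketch. It defines when an attribute is critical for a rule, and states a lemma that at most one attribute can be critical. It then adds to an optimal single layer perfectly accurate rules that predict the target from the $k$ determining attributes. The result is claimed to be flawless on a certain set of texts, on which the lemma prevents any single layer from being flawless. To complete this argument one must prove the lemma, construct the rules, and check that adding them does no harm on other texts. Chaining is also studied in [Michael, 2008; 2014]. The full texts of those two works were not available to us, so our comparison is with the 2009 argument, the simplest that we know.

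In this work we keep Michael's starting point, an optimal single layer, and replace the rest with a local repair. Neither critical attributes of rules nor perfectly accurate rules are used. The proof needs only two texts of positive probability that omit the target, do not contradict each other, and yet entail opposite values for it. Under this weaker hypothesis it allows noise and gives an explicit improvement.

The ingredients are familiar. Evaluating a formula over all completions of a partial assignment is supervaluation [van Fraassen, 1966], known in circuit complexity as the hazard-free extension [Ikenmeyer *et al.*, 2019]. That overlapping partial assignments cannot receive opposite values is immediate from this definition, and also explains Michael's lemma. Placing an exception ahead of a default is the idea behind decision lists [Rivest, 1987].

## 2 Texts, Rules, and Their Loss

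We recall the model of Michael [2009]. Fix attributes $x_1, \ldots, x_n$, and among them a target $x_t$. An event $\texttt{evn} \in \{0,1\}^n$ is drawn from a distribution $\mathcal{D}$. A stochastic sensing process $\texttt{sense}$, the author, then maps it to a text $\texttt{txt} \in \{0,1,\star\}^n$. An attribute with value $\star$ is ***masked***, and the others are ***stated***. An event, a text, or a pair $(\texttt{evn}, \texttt{txt})$ ***occurs*** if it has positive probability.

A ***completion*** of a text is any binary string that agrees with its stated values; it need not be an event that occurs. The author is ***noiseless*** if $\texttt{evn}$ is always a completion of $\texttt{txt}$. Two texts are ***compatible*** if they share a completion. A text $v$ ***extends*** $u$ if every completion of $v$ is a completion of $u$.

A rule $(\varphi) \equiv x_i$ has an arbitrary propositional formula $\varphi$ as its body, and $x_i$ as its head. It ***predicts*** $b \in \{0,1\}$ on a text if $\varphi$ equals $b$ on all completions of the text. If $\varphi$ is not constant on them, the rule ***abstains***. The results of Section 3 hold whether or not a body may mention its own head.

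A knowledge base $\varrho$ is a sequence of layers, each with at most one rule per head. The rules of a layer are evaluated in parallel. Their predictions fill in masked values, stated values are kept, and the resulting text passes to the next layer. The final text is $\texttt{conc}(\varrho \,|\, \texttt{txt})$. The limit of one rule per head in a layer is implicit in the original proof, which applies a lemma about one rule to a whole layer.

Soundness for $\{x_t\}$ bounds by $\varepsilon$ the probability that $x_t$ ends up wrong, and completeness bounds by $\omega$ the probability that it ends up masked. Knowledge bases are compared by $\varepsilon + \omega$. Since the two outcomes are disjoint, the least value of this sum for $\varrho$ is

$$\mathrm{loss}(\varrho) = Pr\,[\,\texttt{conc}(\varrho \,|\, \texttt{txt})[t] \neq \texttt{evn}[t]\,].$$

Say that $\varrho$ ***fails*** on the pairs counted by this probability, and ***succeeds*** on the rest. Michael's notion of collapse then takes the following form.

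**Definition 1 (Collapse)** *Reasoning **collapses** for $\{x_t\}$ under $\mathcal{D}$ and* $\texttt{sense}$ *if for every knowledge base there is a single-layered one of no greater loss.*

A single layer affects $x_t$ only through its rule with head $x_t$. If it has no such rule, adding one cannot increase the loss. As there are finitely many Boolean functions on $n$ bits, some one rule $(\varphi) \equiv x_t$ attains the least loss among all single-layered knowledge bases. Call such a rule ***optimal***.

**Definition 2 (Critical Inducing)** *A sensing process is **$k$-critical inducing** under $\mathcal{D}$ for $x_t$ if some text $c$, the context, masks $x_t$ and $k$ other attributes such that, for each attribute $x_i$ among these $k$:*

*(i) any two occurring events that complete $c$ and differ on $x_i$ also differ on $x_t$;*

*(ii) the two texts obtained from $c$ by setting $x_i$ to $0$ and to $1$ both occur.*

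Condition (i) is unilateral determination, as explained in footnote 2 of [Michael, 2009]. Condition (ii) is our reading of that paper's requirement of non-zero probability. These are the texts in its example, and the texts to which its lemma applies. Section 4 examines other readings.

## 3 Why Does a Second Layer Help?

Let $x_1$ stand for "the tide is high", $x_2$ for "the causeway is flooded", and the target $x_3$ for "the island is cut off". Suppose that the events $000$ and $111$ each have probability $1/2$, and that the author states just one of $x_1, x_2$, chosen at random.

The rule $(x_1) \equiv x_3$ abstains on "The causeway was flooded." Changing its body to $x_1 \vee x_2$ repairs this, but the rule now abstains on "The tide was not high." The repair has turned a correct prediction into an abstention, and keeping the old rule as a second layer restores that prediction. The general proof is the same.

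Say that a text $u$ ***entails*** $x_t = b$ if $\texttt{evn}[t] = b$ in every occurring pair $(\texttt{evn}, \texttt{txt})$ in which $\texttt{txt}$ extends $u$.

**Theorem 3.1 (Two Texts, Two Layers)** *Let $\mathcal{D}$ and* $\texttt{sense}$ *be arbitrary. Suppose that two compatible texts $u_0, u_1$ occur, that both mask $x_t$, and that they entail $x_t = 0$ and $x_t = 1$, respectively. Then some knowledge base with two rules in two layers has smaller loss than every single-layered one, by at least* $\min_b Pr\,[\texttt{txt} = u_b] > 0$.

**Proof:** Take an optimal rule $(\varphi) \equiv x_t$ and a common completion $z$ of $u_0$ and $u_1$. Set $b = 1 - \varphi(z)$. Since $z$ completes $u_b$, the rule does not predict $b$ on $u_b$, and so fails whenever $u_b$ is drawn.

Let $\psi$ equal $b$ on the completions of $u_b$, and equal $\varphi$ elsewhere. Let $\varrho$ be the following knowledge base:

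> Layer 1 Rule: $(\psi) \equiv x_t$.
>
> Layer 2 Rule: $(\varphi) \equiv x_t$.

Consider an occurring pair $(\texttt{evn}, \texttt{txt})$. If $\texttt{txt}$ states $x_t$, both $\varrho$ and the optimal rule keep that value. If it masks $x_t$, there are two cases.

- If $\texttt{txt}$ extends $u_b$, then Layer 1 predicts $b$, which is correct by entailment.
- Otherwise, some completion of $\texttt{txt}$ is not a completion of $u_b$, and $\psi$ agrees with $\varphi$ on it. So if the optimal rule predicts a value on $\texttt{txt}$, then Layer 1 either predicts the same value, or abstains and lets Layer 2 predict it.

Thus $\varrho$ succeeds whenever the optimal rule does. It also succeeds whenever $u_b$ is drawn, where the optimal rule fails. □

Explicitly, if $T$ is the conjunction of the literals stated in $u_b$, then $\psi$ is $\varphi \vee T$ for $b = 1$, and $\varphi \wedge \neg T$ for $b = 0$. In particular, $\psi$ mentions $x_t$ only if $\varphi$ does. Michael's theorem follows by exhibiting the two texts.

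**Theorem 3.2 (Michael's Non-Collapse Theorem)** *Let $k \geq 2$, and let* $\texttt{sense}$ *be noiseless and $k$-critical inducing under $\mathcal{D}$ for $x_t$, as in Definition 2. Then reasoning does not collapse for $\{x_t\}$ under $\mathcal{D}$ and* $\texttt{sense}$.

**Proof:** Let $x_i$ be one of the $k$ attributes. By (ii) and noiselessness, $x_i$ takes both values among the occurring events that complete $c$. By (i), either $x_t = x_i$ on all these events, or $x_t = \neg x_i$ on all of them. By noiselessness again, the two texts in (ii) entail opposite values of $x_t$.

Let $u_0$ be the text that entails $x_t = 0$ for one of the $k$ attributes, and $u_1$ the text that entails $x_t = 1$ for another. They set different masked attributes of $c$, so they are compatible. Apply Theorem 3.1. □

Entailment asks no more than the original argument presupposes. A perfectly accurate rule that predicts $b$ on $u$ also predicts $b$ on every extension of $u$, so its existence implies that $u$ entails $x_t = b$.

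Avoiding such rules also avoids a difficulty. If bodies may not mention their heads, every rule for $x_t$ makes a prediction on a text that masks only $x_t$. Should one such text, outside the context, occur with both values of $x_t$, no perfectly accurate rule for $x_t$ exists.

## 4 Other Readings of the Hypothesis

The proof is complete, and nothing in this section is needed for it. We examine two other ways to read the informal hypothesis of [Michael, 2009].

The first follows its wording literally, and asks only for one occurring text in which $k$ attributes each determine $x_t$. The statement is then false. Take the equally likely events $000$ and $111$, with target $x_3$.

- If the author masks everything, every knowledge base gives one fixed answer, and a constant rule attains the best possible loss of $1/2$.
- If the author masks only $x_3$, the rule $(x_1) \equiv x_3$ has loss $0$.

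Reasoning can therefore collapse whether the determining attributes are masked or stated in the occurring text. An occurring context does suffice if the author sometimes adds evidence for each value of $x_t$, in any form.

**Theorem 4.1 (Occurring Contexts)** *Suppose that a text $c$ occurs, and that two occurring texts extend $c$, mask $x_t$, and entail opposite values of $x_t$. Then reasoning does not collapse for $\{x_t\}$.*

**Proof:** Note that $c$ masks $x_t$, and take an optimal rule. If it abstains on $c$, add a second layer that constantly predicts a value of $x_t$ that occurs together with $c$. Only abstentions are replaced, and the loss strictly decreases.

Otherwise, the rule makes the same prediction on both extensions, so it always fails on one of them. Call that text $u_b$, where $b$ is the value it entails. The proof of Theorem 3.1 applies from the definition of $\psi$ onwards, as that part does not use compatibility. □

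The second reading weakens determination. It asks that $x_t = b$ when $u_b$ itself is drawn, with no condition on its extensions. The answer now depends on whether bodies may mention their heads. The definition of a rule in [Michael, 2009] allows formulas over all attributes, and under it the conclusion still holds, although our construction uses more layers.

**Theorem 4.2 (Determination without Extensions)** *Allow bodies to mention their heads. Suppose that two compatible texts $u_0, u_1$ occur and mask $x_t$, and that for each $b$, $x_t = b$ in every occurring pair with text $u_b$. Then reasoning does not collapse for $\{x_t\}$.*

**Proof:** For each occurring text $v$ that masks $x_t$, let $b_v$ be a most probable value of $x_t$ given $v$. Give $v$ a layer with one rule for $x_t$, whose body equals $b_v$ on the completions of $v$, and equals $x_t$ elsewhere. On a text $w$ that masks $x_t$, this rule predicts $b_v$ if $w$ extends $v$. Otherwise it abstains, since $w$ has completions that are not completions of $v$, with either value of $x_t$.

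Order the layers by non-increasing number of attributes stated in $v$. On each text $v$, the first rule to predict is then its own. The knowledge base therefore has the least possible probability of failure on every occurring text, and never fails on $u_0$ or $u_1$. A single layer cannot predict opposite values on compatible texts, so it always fails on one of the two. □

If heads are barred from bodies, this reading makes the statement false. Give probability $1/5$ to each of the four pairs $(ab0,\ ab\star)$ with $a, b \in \{0,1\}$, and probability $1/20$ to each of

$$(000,\ 0{\star}{\star}), \quad (000,\ {\star}0{\star}), \quad (111,\ 1{\star}{\star}), \quad (111,\ {\star}1{\star}).$$

The author is noiseless, and each of $x_1, x_2$ determines the target $x_3$ when stated alone. The constant rule $0$ has loss $1/10$.

A knowledge base with no rule for $x_3$ has loss $1$. In any other, consider the first such rule, whose body depends only on $x_1, x_2$. If the body equals $1$ at some $ab$, the knowledge base fails on $ab\star$ and has loss at least $1/5$. If not, it predicts $0$ on every text and has loss $1/10$. Hence reasoning collapses.

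## 5 Conclusions

Michael's non-collapse theorem, with its hypothesis made precise as in Definition 2, was derived from two observations. One rule cannot give opposite predictions on compatible texts. Repairing the rule on the text where it fails can lose correct predictions only to abstention, and a second layer recovers them.

Like the original theorem, the result concerns the sum $\varepsilon + \omega$ and unrestricted rule bodies. It does not assert that soundness and completeness improve separately, or that an optimal rule can be found efficiently.
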